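# Queue-Blind Power Allocation and the Capacity Region of Time Varying Wireless Networks with Geometric Path Loss

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much throughput a multi-hop wireless network loses when power is allocated with no knowledge of traffic or queues. Nodes move in $d$ dimensions according to an arbitrary finite state ergodic process. Gains are within a constant factor of a power law with exponent $\alpha>d$, and interference is treated as noise. For radios with finitely many modulation schemes, and with any fixed power margin for the blind policy, we show that the loss is a constant factor. The constant does not depend on the number of nodes, their positions, their mobility, or the traffic matrix. For static networks in the plane in which all pairs are in range with this margin, the capacity region is within a constant factor of the flow region of one wired planar graph. Up to constants and the planar flow-cut gap, traffic is then supportable exactly when the amount crossing each closed curve is at most the integral, along the curve, of the reciprocal distance to the nearest node. The loss can be unbounded if $\alpha\le 2$ in the plane, if link rates are unbounded, or if there is no power margin.

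## I. INTRODUCTION

The link capacities of a wireless network are chosen by its controller. Neely, Modiano, and Rohrs [1] made this precise by associating with a time varying network a family $\Gamma$ of weighted graphs, one for each power allocation policy. The capacity region is the union of the multi-commodity flow regions of these graphs. Their algorithm, which extends the backpressure method of [2], finds a suitable graph by maximizing a backlog-weighted sum of link rates in every timeslot. This coupling of the physical layer to the queues is a foundation of cross-layer design. It is also expensive, since the maximization is non-convex and involves backlogs throughout the network. The distributed approximation in [1] therefore selects its transmitters by coin flips.

In this paper we ask what the coupling is worth. Call a power allocation *blind* if it depends only on the current channel state and on coin flips. A blind allocation commits to one member of $\Gamma$, which must then serve every traffic matrix.

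Suppose that gains are within a constant factor of a power law whose exponent exceeds the dimension, that rates are bounded, and that data is sent on links with a fixed power margin. We show that *one member of $\Gamma$ supports a constant fraction of the entire capacity region*, for every placement and mobility process. It is produced by an explicit blind allocation. Backlogs are then needed only for routing, and only between the two ends of an active link.

The reason is that differential backlogs obey the triangle inequality. A graph in which every feasible set of link rates can be rerouted is therefore nearly optimal for all backlogs at once. We construct such a graph and show that it can be scheduled.

The construction also gives a formula. Consider a static network in the plane in which every link has the power margin, and let $\delta(x)$ be the distance from $x$ to the nearest node. Up to constants and the flow-cut gap of planar graphs, the capacity region is described by

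$$\text{traffic across }\gamma\ \le\ \oint_\gamma \frac{ds}{\delta(x)}\qquad\text{for every closed curve }\gamma .$$

We also give versions for limited range and for mobile nodes. Throughout, capacity is meant in the network layer sense of [1], not in the information theoretic sense.

Capacity scaling laws for random placements and homogeneous mobility are found in [3-5]. For random placements and balanced traffic, an information theoretic equivalence with a wired tree is proved in [6], within a factor $N^{o(1)}$ for $N$ nodes. That work also represents a vertex of the wired graph by spreading data over a cluster. For arbitrary topologies with combinatorial interference, [7] characterizes product flows by cuts within $O(\log N)$. The characterization retains a maximization over schedules, and the bound for a fixed schedule loses the chromatic number of the conflict graph. Geometric upper bounds for arbitrary placements, close in spirit to ours, appear in [8].

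The closest work on traffic independent topologies is [9], [10]. It uses disc models of interference, and the loss grows with the interference number of the topology or with the number of distance scales. In the signal-to-interference model with power control, scheduling algorithms that *are* given the demands or weights achieve factors $O(\log N)$ [11] and the iterated logarithm of the ratio of link lengths [12]. A fixed sparse topology meets a real obstacle in this model, as even the minimum spanning tree cannot always be scheduled at constant rate [13]. Our links instead have random endpoints. Our final step, which assigns powers to well separated links, is due to Kesselheim [11].

Section II gives the model. Section III constructs the graph, and Section IV schedules it. Section V proves the cut formula, and Section VI gives networks for which every blind allocation performs poorly.

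## II. THE SYSTEM MODEL

The network has a set $V$ of $N\ge2$ nodes, and timeslots have unit length. The channel state $S(t)$ is ergodic on a finite state space, with probabilities $\pi_S$, and is known at the start of each slot. A state specifies distinct node positions in $\mathbb R^d$ and gains satisfying

$$|a-b|^{-\alpha}\le g_{ab}\le\kappa|a-b|^{-\alpha},\qquad \alpha>d, \tag{1}$$

where $|a-b|$ is the current distance between $a$ and $b$. The factor $\kappa\ge1$ allows bounded fading, which need not be symmetric. Noise power is normalized to 1. We set $g_{aa}=\infty$, with $\infty\cdot0=0$, so that a transmitting node cannot receive.

Let $\Pi$ be the set of power matrices $P=(P_{ab})$ with row sums at most $P_{tot}$. Define

$$q_{ab}=\frac{g_{ab}P_{ab}}{1+\sum_{i,j}g_{ib}P_{ij}},\qquad SIR_{ab}=\frac{q_{ab}}{1-q_{ab}} .$$

The rate-power curve $\mu_{ab}(P,S)$ is non-negative and upper semi-continuous. We assume that for some $\mu_0,\mu_1,\beta>0$,

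$$\mu_{ab}\le\mu_1q_{ab},\qquad\text{and}\qquad \mu_{ab}\ge\mu_0\ \text{ whenever } SIR_{ab}\ge\beta. \tag{2}$$

*Example Rate-Power Curves:* A finite set of modulation schemes with lowest threshold $\beta$ and rates between $\mu_0$ and $\mu_{max}$ satisfies (2) with $\mu_1=\mu_{max}(1+\beta)/\beta$. The curve $\log(1+SIR)$ satisfies (2) with $\mu_0=\log(1+\beta)$ and $\mu_1=1+\log(1+\sigma)$, where $\sigma$ is the largest signal-to-noise ratio of any link. A CDMA processing gain $G$ multiplies $\mu_1$ by at most $G$.

For a matrix $R$ of link capacities, let $\Lambda(R)$ be the set of traffic matrices that can be routed as multi-commodity flows within $R$. We use the same notation for any capacitated graph whose vertices include $V$. Write $R\preceq R'$ if $R\in\Lambda(R')$. This relation is transitive and is preserved by non-negative linear combinations. By Theorem 1 of [1], the capacity region is

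$$\Lambda=\bigcup_{R\in\Gamma}\Lambda(R),\qquad \Gamma=\sum_S\pi_S\,\mathrm{Conv}\{\mu(P,S):P\in\Pi\}. \tag{3}$$

That is, no policy stabilizes rates outside $\Lambda$, and interior rates can be stabilized when inputs and channels are Markov modulated.

**Definition 1.** Fix a margin $\eta>0$. Link $(a,b)$ is *strong* in state $S$ if $g_{ab}P_{tot}\ge(1+\eta)\beta$. Let $\mu^s$ and $q^s$ be $\mu$ and $q$ with all other links set to zero, and let $\Lambda_s$ be the region (3) for $\mu^s$.

If all links are strong, then $\Lambda_s=\Lambda$. For a finite set of modulation schemes, and any power limit, $\Lambda_s$ contains the full capacity region of the same network with power limit $P_{tot}/(1+\eta)$. Indeed, every link usable under that limit is strong.

The letters $C$ and $c$ denote positive constants that depend only on $d,\alpha,\kappa,\beta,\eta$. Their values may change from line to line.

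## III. ONE GRAPH AND THE NETWORK CAPACITY REGION

**Theorem 1.** *(Universal Graph)* Assume (1) and (2), and let $\rho=C\mu_1/\mu_0$ for a suitable $C$. There is a blind power allocation whose mean rate matrix $R^*(S)$ in state $S$ satisfies

$$\mu^s(P,S)\preceq\rho R^*(S)\qquad\text{for all } S\text{ and all }P\in\Pi. \tag{4}$$

Consequently, the single graph $R^*=\sum_S\pi_SR^*(S)$ satisfies

$$\Lambda(R^*)\subseteq\Lambda_s\subseteq\rho\,\Lambda(R^*).$$

Fix a state $S$. In this section we construct a matrix $M(S)$ such that $q^s\preceq CM(S)$ for every $P$. Section IV completes the proof by achieving $R^*(S)\ge c\mu_0M(S)$.

### A. A Hierarchy of Clusters

Let $D=(P_{tot}/((1+\eta)\beta))^{1/\alpha}$. Links of length at most $D$ are strong, and strong links have length at most $\kappa^{1/\alpha}D$. Set $r_k=4^kD/11$, and choose $k_0\le0$ so that all distances between nodes exceed $8r_{k_0}$.

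We use a standard tree of nets (see [14]). Let $V_{k_0}=V$. For each $k>k_0$, let $V_k$ be a maximal subset of $V_{k-1}$ with pairwise distances at least $r_k$. The *parent* of $(x,k-1)$ is $(y,k)$, where $y$ is a nearest point of $V_k$ to $x$. Thus $|x-y|<r_k$.

The nodes descending from $(y,k)$ form a *cluster* of level $k$ with center $y$. Clusters of different levels are regarded as different objects. Write $[a]_k$ for the level $k$ cluster containing $a$. Two distinct level $k$ clusters are *neighbors* if their centers are within $8r_k$. Level $k$ is *live* at $a$ if $[a]_k$ has a neighbor. Let $j(a,b)$ be the lowest level at which the clusters of $a$ and $b$ are equal or are neighbors.

Each cluster $X$ carries a probability distribution $m_X$: start at $X$ and repeatedly move to a uniformly chosen child until level $k_0$ is reached. Write $m_k(a)=m_{[a]_k}(a)$. This is non-increasing in $k$.

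**Lemma 1.** *(Cluster Geometry)*

(a) A level $k$ cluster lies within $4r_k/3$ of its center, and siblings are neighbors. For $k\le j$, a level $j$ cluster and its neighbors together contain at most $C4^{d(j-k)}$ clusters of level $k$.

(b) The clusters of $a$ and $b$ are equal or neighbors at all levels $k\ge j(a,b)$. If $a\ne b$ and $j=j(a,b)$, then $[a]_j$ and $[b]_j$ are neighbors and $|a-b|>4r_j/3$.

(c) For every node $a$, level $i$, and $t>0$,

$$\sum_{k\text{ live at }a}\min\left\{\frac{m_k(a)}{m_i(a)},\frac{m_i(a)}{m_k(a)}\right\}^t\le\frac6{1-2^{-t}}.$$

*Proof:* (a) The radius is at most $r_k+r_{k-1}+\cdots=4r_k/3$. Centers of level $k$ siblings are within $2r_{k+1}=8r_k$. The count follows by volume, since level $k$ centers are $r_k$-separated.

(b) If two level $k$ centers are within $8r_k$, their parents are within $8r_k+2r_{k+1}=4r_{k+1}$. This proves the first claim. If $a\neq b$, then $j>k_0$, and the level $j-1$ centers are more than $8r_{j-1}$ apart. These clusters are not siblings, so their parents are distinct. Also $|a-b|>(8-8/3)r_{j-1}=4r_j/3$.

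(c) We claim that $m_{k+3}(a)\le m_k(a)/2$ when $k$ is live at $a$. Let $X=[a]_k$ have center $x$ and a neighbor $Y$. If the claim fails, each of the next three ancestors of $X$ has a single child. Every cluster above level $k_0$ has a child with the same center, so $[a]_{k+3}$ has center $x$ and the same nodes as $X$. The center of the level $k+2$ ancestor of $Y$ is within $(8+4+16)r_k<r_{k+3}/2$ of $x$. Its parent is therefore $(x,k+3)$, which gives the contradiction $Y\subseteq X$.

It follows that at most three live levels have $m_k(a)$ in any interval $(u,2u]$. Summing two geometric series gives (c). $\square$

### B. The Graph

An *edge* is an ordered pair $(X,Y)$ of neighbors of level $k\le0$. Every link from $X$ to $Y$ has length less than $11r_k\le D$, and so is strong.

Next, consider an ordered pair of distinct level 0 clusters that are not neighbors. If some strong link goes from the first to the second, choose one such link and call it a *bridge*. Strong links have length at most $Cr_0$, so a level 0 cluster contains ends of at most $C$ bridges. Define

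$$M_{ab}(S)=\sum_{\text{edges }(X,Y)}m_X(a)\,m_Y(b)+1_{[(a,b)\text{ is a bridge}]}. \tag{5}$$

Let $H$ be the following directed graph with unit capacities. Its vertices are the clusters of levels $k_0,\dots,0$, with each node identified with its level $k_0$ cluster. Its arcs are the edges, the bridges, and both directions of each parent-child pair.

**Lemma 2.** *(Emulation)* $\Lambda(H)\subseteq\Lambda(2M(S))$.

*Proof:* We turn a path in $H$ into a random path of nodes, such that the data is at a node with distribution $m_X$ whenever the path is at $X$. All new samples are independent.

- Along an edge $(X,Y)$, move to a sample from $m_Y$. Along a bridge, use that link.
- From $X$ up to its parent, choose a child $Y$ of the parent uniformly. Stay if $Y=X$, and otherwise move to a sample from $m_Y$.
- From a parent down to its child $Y$, stay if the current node is in $Y$, and otherwise move to a sample from $m_Y$.

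Each rule preserves the required distribution. Every move other than a bridge goes from some $X$ to a neighbor $Y$, and given $(X,Y)$ its ends have distribution $m_X\times m_Y$. The pair $(X,Y)$ receives the flow on its own arc, at most half the flow from $X$ to its parent, and at most half the flow into $Y$ from its parent. The total is at most 2. $\square$

### C. Rerouting an Arbitrary Power Allocation

The next lemma is a variable rate form of a known necessary condition (cf. Proposition 2 of [11]).

**Lemma 3.** *(Local Rate Limit)* For any $P$ and any ball of radius $r$, the sum of $q_{ab}$ over links of length at least $r$ with an end in the ball is at most $2\kappa3^\alpha$.

*Proof:* First consider the links with transmitter in the ball. For two of them, $(a,b)$ and $(a',b')$, we have $|a'-b|\le|a-b|+2r\le3|a-b|$. Hence $g_{a'b}\ge g_{ab}/(\kappa3^\alpha)$, and

$$q_{ab}\le\kappa3^\alpha\,P_{ab}\Big/\sum P_{a'b'} .$$

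For the links with receiver in the ball, we have $|a'-b|\le3|a'-b'|$. Hence $g_{a'b}\ge g_{a'b'}/(\kappa3^\alpha)$, and

$$q_{ab}\le\kappa3^\alpha\,g_{ab}P_{ab}\Big/\sum g_{a'b'}P_{a'b'} .$$

Each class therefore sums to at most $\kappa3^\alpha$. $\square$

**Lemma 4.** *(Rerouting)* For every $P$, we have $q^s\preceq CM(S)$.

*Proof:* By Lemma 2 it suffices to route $q^s$ in $H$ with load at most $C$. Take a strong link $(a,b)$ and let $j=j(a,b)$. If $j\le0$, climb from $a$ to $[a]_j$, take the edge to $[b]_j$, and descend to $b$. If $j>0$, there is a bridge from $[a]_0$ to $[b]_0$. Climb to $[a]_0$, descend to the bridge, cross it, climb to $[b]_0$, and descend to $b$.

Say that $(a,b)$ *belongs* to a level $k$ cluster $X$ if it has an end in $X$ and $j(a,b)\ge k$. Such a link is longer than $4r_k/3$. By Lemmas 1 and 3, the links belonging to $X$ have total weight at most $C$. A route uses each arc at most once. If it uses an arc, then the link belongs either to the tail of that arc or to the level 0 cluster containing the tail. Thus every arc has load at most $C$. $\square$

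## IV. A BLIND STABILIZING POLICY

### A. The Power Allocation

To realize (5), every edge at every level must be active in a constant fraction of the slots. Time sharing among levels would lose a factor equal to their number. If all levels operate together, a long link meets interference from short links at every smaller scale.

We resolve this with unequal charges. The more rarely a long link places its end in a given small cluster, the more the nearby short links are charged when it does so, and the less it is charged itself.

Let $\nu=(\alpha-d)/(2\alpha)$ and $\theta=(1+\eta/2)\beta$. The constants $p,\tau\in(0,1)$ are chosen below. Fix an order of the edges with non-increasing levels, and any order of the bridges. Bridges are assigned level 0.

*Blind Power Allocation:* In each slot, observe $S$ and proceed as follows.

1) *Proposals:* Flip a fair coin. On heads, each edge $(X,Y)$ independently proposes a link with probability $p$, with ends drawn from $m_X\times m_Y$. On tails, each bridge is independently proposed with probability $p$.

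2) *Charges:* Consider each two proposals, the earlier of level $k'$ and the later of level $k\le k'$. For each end $z$ of the earlier and each end $y$ of the later, set

$$j=\max\{k,j(y,z)\},\qquad\phi=4^{-\alpha(j-k)},\qquad w=\max\left\{1,\frac{m_j(z)}{m_{k'}(z)}\right\}^{1/2}.$$

Charge $\phi w$ to the later proposal and $\phi^{1-\nu}w^{-\nu}$ to the earlier one.

3) *Selection:* Keep the proposals whose total charge is at most $\tau$.

4) *Powers:* List the kept links in order as $(a_1,b_1),(a_2,b_2),\dots$, and write $g_{ij}=g_{a_ib_j}$. Give link $j$ the power

$$P_j=\frac{\theta}{g_{jj}}\Big(1+\sum_{i<j}g_{ij}P_i\Big). \tag{6}$$

The computation is polynomial in $N$ and the number of levels.

### B. Analysis

**Lemma 5.** *(Expected Charge)* Condition on a given edge or bridge making a proposal, and on the two ends of that proposal. Its expected total charge is at most $Cp$.

*Proof:* Given the coin, the other proposals are independent of this one. Let $Z_j(x)$ be the union of $[x]_j$ and its neighbors. In Step 2 we always have $z\in Z_j(y)$ and $y\in Z_j(z)$. Each cluster has total mass 1, so Lemma 1(a) gives

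$$\sum_{u\in Z_j(x)}m_k(u)\le C4^{d(j-k)}\qquad(k\le j). \tag{7}$$

Put $\zeta=\alpha(1-\nu)-d=(\alpha-d)/2>0$.

Suppose the coin shows heads. A cluster has at most $C$ neighbors. Hence the expected number of other level $k$ proposals with an end at node $u$ is at most $Cp\,m_k(u)$, and it is zero unless $k$ is live at $u$.

*Charges as the later proposal.* Fix the end $y$ and its level $k$. The expected charge is at most

$$Cp\sum_{j\ge k}4^{-\alpha(j-k)}\sum_{z\in Z_j(y)}\ \sum_{\substack{k'\ge k\\ \text{live at }z}}m_{k'}(z)\,w .$$

For $k'<j$ we have $w=1$. By (7), these terms contribute at most $C4^{d(j-k)}$ to the inner double sum. For $k'\ge j$ we have

$$m_{k'}(z)\,w=m_j(z)\big(m_{k'}(z)/m_j(z)\big)^{1/2}.$$

By Lemma 1(c) the sum over live $k'\ge j$ is at most $Cm_j(z)$, and by (7) the sum over $z$ is then at most $C$. The total is at most $Cp\sum_{j\ge k}4^{-(\alpha-d)(j-k)}\le Cp$.

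*Charges as the earlier proposal.* Fix the end $z$ and its level $k'$. Now $w=w_j$ depends only on $j$. Every $j$ that occurs is live at $z$. This is clear if $[z]_j$ and $[y]_j$ are neighbors. If they are equal, then $j=k$ by Lemma 1(b), and $k$ is live at $y$. By (7), the expected charge is at most

$$Cp\sum_{j\text{ live at }z}w_j^{-\nu}\sum_{k\le\min\{j,k'\}}4^{-\zeta(j-k)}
\le Cp\Bigg[\sum_{\substack{j\le k'\\ \text{live at }z}}\Big(\frac{m_{k'}(z)}{m_j(z)}\Big)^{\nu/2}+\sum_{j>k'}4^{-\zeta(j-k')}\Bigg].$$

This is at most $Cp$ by Lemma 1(c).

On tails, $k=k'=0$ and $w=1$, so both charges are at most $\phi^{1-\nu}$. The set $Z_j(x)$ contains at most $C4^{dj}$ bridge ends. The expected charge is at most $Cp\sum_{j\ge0}4^{-\zeta j}\le Cp$. $\square$

**Lemma 6.** *(Power Assignment)* If $\tau$ is a sufficiently small constant, then the kept links have no common nodes, all powers in (6) are at most $P_{tot}$, and every kept link has $SIR\ge\beta$.

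The proof is in the Appendix.

*Proof of Theorem 1:* Choose $\tau$ as in Lemma 6. Then choose $p$ so that the bound of Lemma 5 is at most $\tau/2$. By Markov's inequality, a proposal is kept with probability at least $1/2$, whatever its ends. At most one proposal of a given link is kept, so link $(a,b)$ is active with probability at least $pM_{ab}(S)/4$. By (2) and Lemma 6,

$$R^*(S)\ge(p\mu_0/4)\,M(S). \tag{8}$$

Lemma 4 gives $\mu^s\le\mu_1q^s\preceq C\mu_1M(S)$, and (4) follows. Taking convex combinations and averaging over states in (3) yields $\Lambda_s\subseteq\rho\Lambda(R^*)$. The other inclusion holds because the allocation is feasible and uses only strong links. $\square$

### C. Routing and Stability

Let $U_a^{(v)}$ be the backlog at node $a$ destined for $v$, with $U_v^{(v)}=0$. Let

$$W_{ab}=\max_v\big(U_a^{(v)}-U_b^{(v)}\big)^+ .$$

The *layered policy* uses the blind allocation. On each active link with $W_{ab}>0$, it sends a commodity attaining this maximum, as in [1], [2].

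**Theorem 2.** *(Layered Control)* Assume (1) and (2).

(a) For every state and every backlog matrix,

$$\sum_{a,b}R^*_{ab}(S)W_{ab}\ \ge\ \frac1\rho\,\max_{P\in\Pi}\sum_{a,b}\mu^s_{ab}(P,S)W_{ab}.$$

(b) Suppose that states and arrivals $(A_{av})$ are i.i.d. over slots, with $\mathbb EA_{av}=\lambda_{av}$ and finite second moments. If $\rho(\lambda_{av}+\epsilon)_{a\ne v}\in\Lambda_s$ for some $\epsilon>0$, the layered policy is stable. Its time average expected total backlog is at most $B/\epsilon$, where $B=N\mu_1^2+\sum_{a,v}\mathbb EA_{av}^2$.

*Proof:* The weights satisfy $W_{ab}\le W_{au}+W_{ub}$. Summing along the paths of a flow shows that $R\preceq R'$ implies $\sum R_{ab}W_{ab}\le\sum R'_{ab}W_{ab}$. Thus (a) follows from (4).

For (b), let $L=\frac12\sum(U_a^{(v)})^2$. Each node is on at most one active link, whose rate is at most $\mu_1$, and the rates are independent of the backlogs. Squaring the queue dynamics as in [1] gives

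$$\mathbb E\{L(t+1)-L(t)\mid U(t)\}\le B+\sum\lambda_{av}U_a^{(v)}-\sum R^*_{ab}W_{ab}.$$

By Theorem 1, $(\lambda_{av}+\epsilon)\preceq R^*$. Since $U_a^{(v)}\le W_{av}$, the last sum is at least $\sum(\lambda_{av}+\epsilon)U_a^{(v)}$. The drift is therefore at most $B-\epsilon\sum U_a^{(v)}$, and summing over time proves (b). $\square$

Part (a) says that, on strong links, the optimization problem of [1] can be approximated in expectation without reading its weights.

## V. A CUT FORMULA FOR NETWORKS IN THE PLANE

Let $d=2$, and suppose first that there is a single state. For a polygonal curve $\gamma$ avoiding $V$, and $0<L\le\infty$, define

$$\mathrm{len}_L(\gamma)=\int_\gamma1_{[\delta(x)\le L]}\frac{ds}{\delta(x)},\qquad\delta(x)=\min_{a\in V}|x-a|.$$

For $L=\infty$ this is the quasihyperbolic length [15] in the plane punctured at the nodes. For a simple closed polygon $\gamma$, let $\lambda(\gamma)$ be the total traffic between nodes on opposite sides. Define

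$$K(L)=\{\lambda\ge0:\ \lambda(\gamma)\le\mathrm{len}_L(\gamma)\text{ for all simple closed polygons }\gamma\text{ avoiding }V\}.$$

For example, with $L=\infty$, a small circle about a node has length $2\pi$. If the nodes are equally spaced on a line, the least length of a curve enclosing exactly the left half is $\Theta(\log N)$.

Let $\chi_N$ be the planar flow-cut gap. It is the least number such that, in any undirected planar graph, demands among $N$ terminals that respect all cut capacities can be routed after division by $\chi_N$. It is known that $\chi_N=O(\sqrt{\log N})$ [18], [19]. The recent preprint [20] states that planar graph metrics embed into $L_1$ with bounded distortion, which gives $\chi_N=O(1)$ by the duality in [16], [17]. Our proofs do not depend on [20].

**Theorem 3.** *(Cut Formula)* Consider a static network in the plane satisfying (1) and (2).

(a) For any power limit,

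$$\frac{c\mu_0}{\chi_N}K(cD)\subseteq\Lambda_s\subseteq C\mu_1K(CD).$$

(b) If all links are strong, then

$$\frac{c\mu_0}{\chi_N}K(\infty)\subseteq\Lambda\subseteq C\mu_1K(\infty).$$

In this case there is also a finite planar graph $G$ with unit capacities such that $c\mu_0\Lambda(G)\subseteq\Lambda\subseteq C\mu_1\Lambda(G)$.

### A. The Upper Bound

Represent a link $(a,b)$ by a random path of two segments, which meet on the perpendicular bisector of $ab$. The signed angle that the path makes with $ab$ at $a$ is uniform on $[-\pi/4,\pi/4]$.

**Lemma 7.** *(Flux Through a Curve)* For every $P$ and every polygonal curve $\gamma$ avoiding $V$,

$$\sum_{a,b}q^s_{ab}\Pr\{\text{the path of }(a,b)\text{ meets }\gamma\}\le C\,\mathrm{len}_{\kappa^{1/\alpha}D}(\gamma).$$

*Proof:* The segment at an end $z$ has length at most $|a-b|$, and its direction is uniform on an interval of length $\pi/2$. An element $ds$ at $x$ subtends an angle at most $ds/|x-z|$ at $z$. Hence the left side is at most

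$$\frac2\pi\int_\gamma\ \sum_{a,b}q^s_{ab}\sum_{z\in\{a,b\}}\frac{1_{[|x-z|\le|a-b|]}}{|x-z|}\,ds .$$

The integrand vanishes unless $\delta(x)\le\kappa^{1/\alpha}D$. Group its terms by $2^i\delta(x)\le|x-z|<2^{i+1}\delta(x)$, for $i\ge0$. Links in group $i$ have length at least $2^i\delta(x)$, and their ends $z$ are covered by $C$ discs of that radius. By Lemma 3, the group contributes at most $C2^{-i}/\delta(x)$. Sum over $i$. $\square$

Traffic across a closed polygon must use a link with ends on opposite sides, and the path of such a link always meets the polygon. With (2) and (3), this proves both upper bounds in terms of $K$.

### B. The Planar Graph

Tile $\mathbb R^2\setminus V$ by Whitney squares, namely the maximal dyadic squares $Q$ whose distance from $V$ is at least twice their side $s(Q)$. Maximality gives

$$2s(Q)\le\delta(x)\le7s(Q)\qquad(x\in Q).$$

Sides of touching squares therefore differ by a factor of at most 2. Join two squares by an undirected edge of unit capacity if they share a boundary segment. That segment is a side of the smaller square, so it has $\mathrm{len}_\infty\le1/2$.

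Let $r=r_{k_0}$, let $\Delta$ be the diameter of $V$, and fix a node $o$. For each node $a$, contract the squares meeting the open disc of radius $r$ about $a$ to a terminal $a$. Contract the squares meeting $\{|x-o|>10\Delta\}$ to a vertex $\infty$. Each contracted set is connected. Squares of the first kind have side at most $r/2$ and lie within $2r$ of their node, while those of the second kind have side greater than $\Delta>8r$. Thus the contracted sets are disjoint and non-adjacent. The remaining squares have sides in $[r/7,5\Delta]$.

Keeping parallel edges, we obtain a finite planar graph $G$. Let $G_L$ retain the edges whose segment contains a point with $\delta\le L$.

**Lemma 8.** *(Cuts are Curves)* For any cut of $G$, there are simple closed polygons that together separate every two terminals on opposite sides of the cut. Their total $\mathrm{len}_L$ is at most half the number of cut edges in $G_L$.

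*Proof:* Color each square by its side of the cut. The color changes an even number of times around any corner. The segments of the cut edges therefore form a finite plane graph with even degrees, which decomposes into edge-disjoint simple closed polygons. A generic path between terminals of different colors crosses these segments an odd number of times, so one of the polygons separates the terminals. Each segment contributes at most $1/2$ to $\mathrm{len}_L$, and contributes nothing if its edge is not in $G_L$. $\square$

**Lemma 9.** *(Planar Emulation)* We have $\Lambda(G_L)\subseteq C\Lambda(H)$ for $L=cD$. If all links are strong, this also holds for $L=\infty$.

*Proof:* Give each vertex $v$ of $G$ a node $a_v$ and a scale $s_v$. For a square, use a nearest node and its side. For a terminal $a$, use $a$ and $r$. For $\infty$, use $o$ and $\Delta$. Let $k(v)$ be the least level $k\ge k_0$ with $r_k\ge s_v$, so that $r_{k(v)}\le7s_v$. Map $v$ to the cluster of $a_v$ at level $\min\{k(v),0\}$. This fixes the terminals.

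Every edge $uv$ of $G$ has an uncontracted square $Q$ at one end, say of side $s$. Both scales $s_u,s_v$ are within a constant factor of $s$, and both nodes $a_u,a_v$ are within $Cs$ of $Q$. Put $h=\max\{k(u),k(v),j(a_u,a_v)\}$. Lemma 1(b) gives $r_h\le Cs$.

If $h\le0$, join the two images in $H$ by climbing to level $h$, taking an edge if necessary, and descending. Every cluster on this path has scale within a constant factor of $s$ and lies within $Cs$ of $Q$. By volume, each arc of $H$ is used for at most $C$ edges of $G$. For small enough $c$, this covers all edges of $G_{cD}$, since their squares have $s\le cD/2$.

If all links are strong, then $\Delta\le Cr_0$ and $H$ is strongly connected. The edges with $h>0$ have $s\ge cr_0$, so there are at most $C$ of them. Route each direction of each along any simple path in $H$. $\square$

*Proof of Theorem 3:* By Lemma 8, each $\lambda\in K(L)$ respects all cuts of $G_L$. Hence $\lambda/\chi_N\in\Lambda(G_L)$. For the stated values of $L$, Lemmas 9 and 2 and inequality (8) give

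$$c\mu_0\Lambda(G_L)\subseteq\Lambda(R^*)\subseteq\Lambda_s .$$

This proves all the lower bounds.

It remains to show that $\Lambda\subseteq C\mu_1\Lambda(G)$ in (b). Route each link along the walk in $G$ traced by its random path. Almost surely the path avoids all corners and other nodes, and crosses each boundary segment at most twice. Lemma 7, applied to that segment, bounds the load of the corresponding edge by $C\mu_1$. $\square$

### C. Mobile Nodes

For $A\subset V$, let $\ell_S(A)$ be the infimum, in state $S$, of the total $\mathrm{len}_\infty$ of simple closed polygons that together separate every node of $A$ from every other node not in $A$. Let $\bar K$ consist of the traffic matrices whose total traffic across each $A$ is at most $\sum_S\pi_S\ell_S(A)$.

**Corollary 1.** For a mobile network in the plane satisfying (1) and (2), with all links strong in every state,

$$\frac{c\mu_0}{\log N}\bar K\subseteq\Lambda\subseteq C\mu_1\bar K .$$

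*Proof:* The upper bound follows by summing Lemma 7 over polygons and states.

By Lemma 8 and the single commodity max-flow min-cut theorem, the graph $G$ of state $S$ carries flow $2\ell_S(A)$ from $A$ to $V\setminus A$. By Lemmas 9 and 2, $M(S)$ has capacity at least $c\ell_S(A)$ across this cut. Choose the bridges in opposite pairs, so that $\sum_S\pi_SM(S)$ is symmetric. In an undirected graph on $N$ vertices, demands that respect all cuts can be routed after division by $O(\log N)$ [16], [17]. Now apply (8). $\square$

## VI. NETWORKS WHERE LAYERING FAILS

Define the *price of layering* as the infimum of the numbers $\rho$ such that $\Lambda\subseteq\rho\Lambda(R)$ for a single $R\in\Gamma$. By Theorem 1 it is at most $C\mu_1/\mu_0$ when all links are strong.

**Theorem 4.** *(Limits of Blind Allocation)* There are static networks in the plane, with $g_{ab}=|a-b|^{-\alpha}$ and arbitrarily large $N$, whose price of layering is at least:

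(a) $c\log N$, with $0<\alpha\le2$, rates $1_{[SIR\ge\beta]}$, and all links strong;

(b) $c\log\sigma$, with $\alpha>2$, rates $\log(1+SIR)$, all links strong, and peak signal-to-noise ratio $\sigma=e^N$;

(c) $cN^{2/(\alpha+2)}$, with $\alpha>2$, rates $\min\{1,SIR\}$ or $\log(1+SIR)$, and some links not strong;

(d) $N$, with $\alpha>2$, rates $1_{[SIR\ge\beta]}$, and no power margin.

*Proof:* In (a) and (b), all links have length at least 1. Thus any two links $(a_i,b_i)$ and $(a_j,b_j)$ satisfy

$$|a_j-b_i|\le|a_i-b_i|\,(1+|a_i-a_j|). \tag{9}$$

(a) Take the $\sqrt N\times\sqrt N$ unit grid with $P_{tot}$ large, and suppose that $n$ links succeed together. Sum their SIR constraints, using (9) and $P_i/P_j+P_j/P_i\ge2$. Including the diagonal terms, this gives

$$\sum_{i,j}(1+|a_i-a_j|)^{-2}\le n(1+1/\beta).$$

For $1\le t\le\sqrt N$, divide the grid into at most $CN/t^2$ cells of diameter at most $t$. By the Cauchy-Schwarz inequality, at least $cn^2t^2/N$ pairs $(i,j)$ have $|a_i-a_j|\le t$. Integrating against $2(1+t)^{-3}dt$ shows that the left side is at least $cn^2(\log N)/N$. Hence $n\le CN/\log N$. In any $R\in\Gamma$, some node therefore has outgoing capacity at most $C/\log N$, although it could send at rate 1 alone.

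(b) Take $N$ nodes at unit spacing on a line, with $P_{tot}=\sigma=e^N$. Links with $SIR<1$ have total rate at most $2\sum q_{ab}\le2N$. The other links have distinct transmitters. If there are at least two, order them cyclically by transmitter position. By (9),

$$SIR_i\le(P_i/P_{i+1})(1+|a_i-a_{i+1}|)^\alpha,$$

so $\prod_iSIR_i\le e^{2\alpha N}$. If there is only one, its rate is at most $N+1$. In all cases the total rate is at most $CN$. In any $R\in\Gamma$, some node has outgoing capacity at most $C$, although it could send at rate $\log(1+\sigma)$ alone.

(c) Let $P_{tot}=1$, $L=n^{1/\alpha}$, and $h=\lfloor n^{2/(\alpha+2)}\rfloor$. Place $n$ nodes in the unit disc, and $h$ outer nodes in the annulus $L\le|x|\le2L$ at mutual distances at least $cL/\sqrt h$. Since $\mu_{ab}\le g_{ab}P_{ab}$, the total rate into the outer nodes is at most

$$CnL^{-\alpha}+Ch(\sqrt h/L)^\alpha\le C .$$

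In any $R\in\Gamma$, some outer node thus has incoming capacity at most $C/h$. If all inner nodes send to it at full power, each has $SIR\ge c/n$, for a total rate of at least $c$.

(d) Take $N/2$ widely separated pairs, each with $g_{ab}P_{tot}=\beta$. Any interference destroys a transmission, so at most one link succeeds in a slot. In any $R\in\Gamma$, some node has outgoing capacity at most $1/N$, although it could send at rate 1 alone. $\square$

Theorem 1 and part (b) show that, for the curve $\log(1+SIR)$ with $\alpha>2$ in the plane and all links strong, the worst case price of layering is $\Theta(\log\sigma)$.

## VII. CONCLUSIONS

With geometric path loss of exponent $\alpha>d$, bounded rates, and a power margin, letting the queues control the transmit powers improves throughput by at most a constant factor. One graph then approximates the capacity region for all traffic. In the plane, its cuts are described by lengths of curves. Cross-layer power control can bring unbounded gains through slow attenuation, through very high link rates, and through noise limited links.

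The constants we obtain are large and have not been optimized. The blind allocation needs current positions and gains across the network, and we have not given a distributed implementation. Unbounded fading, and the effect of layering on the optimal delay, are not covered by our results.

## APPENDIX

*Proof of Lemma 6:* Consider two kept links, with ends $z$ and $y$ as in Step 2. We have $\phi\le\phi w\le\tau<1$. Hence $j>k$, so $y\ne z$ and $|y-z|>r_j$ by Lemma 1(b). Also $\phi^{1-\nu}w^{-\nu}=\phi(\phi w)^{-\nu}\ge\phi$, so both links were charged at least $\phi$. The later link has length $\ell\le11\kappa^{1/\alpha}r_k$, and therefore

$$(\ell/|y-z|)^\alpha\le\kappa11^\alpha\phi .$$

Now index the kept links as in Step 4, with lengths $\ell_j$. For $i<j$, let $\psi_{ij}=\psi_{ji}=(\ell_j/d_{ij})^\alpha$, where $d_{ij}$ is the least distance between an end of link $i$ and an end of link $j$. We have shown that

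$$\sum_{j\ne i}\psi_{ij}\le\tau':=\kappa11^\alpha\tau\qquad\text{for every }i. \tag{10}$$

Take $\tau'\le1$. The rest follows the argument for Theorem 3 of [11], with fading, noise, and the power limit included.

*Power limit.* For $i<j$ we have $g_{ij}/g_{jj}\le\kappa\psi_{ij}$. Link $j$ is strong, so (6), (10), and induction give

$$P_j\le\Big(\frac{1+\eta/2}{1+\eta}+\theta\kappa\tau'\Big)P_{tot}\le P_{tot}$$

when $\tau'$ is small.

*Interference.* Fix a link $u$, with received signal $F=g_{uu}P_u$. By (6), the noise and the earlier links contribute exactly $F/\theta$ at its receiver. The later links contribute

$$J=\sum_{j>u}g_{ju}P_j=\theta\sum_{j>u}\frac{g_{ju}}{g_{jj}}\Big(1+\sum_{i<j}g_{ij}P_i\Big).$$

For $j>u$ we have $g_{ju}/g_{jj}\le\kappa\psi_{uj}$. For $j>\max\{i,u\}$, put $x=|a_i-b_j|$ and $x'=|a_j-b_u|$. Both are at least $\ell_j$ by (10), so $|a_i-b_u|\le x+\ell_j+x'\le3\max\{x,x'\}$. Hence

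$$\frac{g_{ij}g_{ju}}{g_{jj}}\le\kappa^2\Big(\frac{\ell_j}{\min\{x,x'\}}\Big)^\alpha\max\{x,x'\}^{-\alpha}\le\kappa^23^\alpha(\psi_{ij}+\psi_{uj})\,g_{iu}.$$

Sum over $j$ using (10), and set $\xi=2\theta\kappa^23^\alpha\tau'$. We obtain

$$J\le\xi\Big(1+\sum_ig_{iu}P_i\Big)=\xi\,(F/\theta+F+J).$$

For $\xi<1$ it follows that

$$\frac1{SIR_u}=\frac1\theta+\frac JF\le\frac1\theta+\frac{\xi(1+1/\theta)}{1-\xi}.$$

Since $\theta>\beta$, this is at most $1/\beta$ when $\tau$ is a sufficiently small constant. $\square$
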